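# Minimax estimations in the multivariate convolution structure density model with radial noise: focusing, Bochner–Riesz and Kakeya

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the convolution structure density model, each observation is corrupted by additive noise with a known probability $\alpha$. The published convergence rates keep $\alpha$ fixed and jump at $\alpha=1$. We study this transition in dimension $d\ge2$, for bounded, compactly supported densities in a sufficiently large ball of $B^s_{r,q}$ and for a known radial noise whose characteristic function has a regular power tail. We give a formula for the minimax $L^p$ risk ($1\le p<\infty$) that is uniform in $\alpha\in[0,1]$. It is sharp up to logarithmic factors, except possibly when the tail is negative, $2<r<2d/(d-1)$ and $p>r$. In that remaining range, its sharpness up to factors $n^\epsilon$ follows from the Bochner–Riesz conjecture, hence holds in the plane, and it implies the Kakeya conjecture for the Minkowski dimension. For negative tails, focusing waves create a third zone of rates besides the dense and sparse ones. Our estimator adapts to $s$, and we show that adaptation to $r$ can be impossible.

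**Keywords:** Besov spaces; density estimations; generalized deconvolution model; Fourier restriction; Kakeya sets

**Mathematics Subject Classification:** 62G07, 62G20, 42B15

## 1. Introduction and preliminary

Measurement errors often affect only a part of a sample, and the statistician is not told which part. The convolution structure density model of Lepski and Willer [13, 14] describes this situation. One observes independent copies $Z_1,\dots,Z_n$ of
$$Z=X+\varepsilon Y, \tag{1.1}$$
where $X,Y\in\mathbb R^d$ and $\varepsilon\in\{0,1\}$ are independent. The density $g$ of $Y$ and the probability $\alpha=P\{\varepsilon=1\}$ are known, and the density $f$ of $X$ is to be estimated. If $\mu$ denotes the law of $\varepsilon Y$, then $Z$ has the density $\mu*f$, and the Fourier transform of $\mu$ is
$$G_\alpha(\xi)=1-\alpha+\alpha g^{ft}(\xi),\qquad g^{ft}(\xi):=\int g(x)e^{-ix\cdot\xi}dx .$$

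The two endpoints are classical. For $L^p$ risks on Besov balls, see Donoho et al. [6] when $\alpha=0$ and Li and Liu [15] when $\alpha=1$. Hesse [10] and Yuan and Chen [25] found that a fixed $\alpha<1$ allows the error-free rate. Lepski and Willer [13, 14] obtained lower bounds and adaptive upper bounds on anisotropic Nikol'skii classes, and Liu and Wu [16] treated point-wise risks. Our starting point is the paper of Cao [3], who bounded the $L^p$ risk of a data-driven wavelet estimator for bounded, compactly supported densities in $B^s_{r,q}(\mathbb R)$.

These upper bounds fix $\alpha$ and require that $G_\alpha$ has no zeros. In [3], the degree of ill-posedness is $0$ for every $\alpha<1$ and $\beta$ for $\alpha=1$. Thus the model contains both classical problems, but the theory does not describe the passage from one to the other. Zeros of a fixed univariate characteristic function are studied in [1, 9], which does not address this question either.

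We study the passage for $d\ge2$, under the following condition.

**(G)** $g^{ft}(\xi)=g_0(|\xi|)$, where $g_0(t)$ is infinitely differentiable for large $t$. For some $\beta>0$ and $c_g\neq0$, as $t\to\infty$,
$$t^{\beta+1}g_0'(t)\to-\beta c_g,\qquad g_0^{(i)}(t)=O(t^{-\beta-i})\quad(i\ge2).$$

Then $g_0(t)=c_gt^{-\beta}(1+o(1))$. The Laplace-type laws $g_0(t)=(1+t^2)^{-\beta/2}$ have $c_g>0$. The densities proportional to $|x|^be^{-|x|^2}$ with $0<b<2$ satisfy (G) with $\beta=d+b$ and $c_g=2^\beta\Gamma(d/2)/\Gamma(-b/2)<0$.

If $c_g<0$ and $\alpha<1$ is close to $1$, then $G_\alpha$ vanishes on a sphere of large radius $T$. Solutions of the Helmholtz equation $\Delta u+T^2u=0$ are then hard to detect. For $d\ge2$ such waves can focus, and the risk depends on how strongly they can do so.

Throughout, $d\ge2$, $n\ge3$ and (G) holds. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n,\alpha,f$ and of the scales introduced below, and $A\sim B$ if $A\lesssim B\lesssim A$. The notation $A\lessapprox B$ means $A\lesssim(\ln n)^CB$. Moreover, $B_a=\{|x|\le a\}$, $\mathbb B=B_1$, $\mathbb S$ is the unit sphere, and $r'$ is the conjugate exponent of $r$.

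Fix a smooth even function $\chi$ with $I_{[-1,1]}\le\chi\le I_{[-2,2]}$. Let $P_j$ be the Fourier multiplier with symbol $\chi(2^{-j}|\xi|)$, and put $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$. For $s>0$ and $r,q\in[1,\infty]$, define $\|f\|_{B^s_{r,q}}=\|(2^{js}\|Q_jf\|_r)_{j\ge0}\|_{l^q}$ and
$$\mathcal F^s_{r,q}=\{f\text{ is a density},\ \operatorname{supp}f\subseteq\mathbb B,\ \|f\|_\infty\le M,\ \|f\|_{B^s_{r,q}}\le M\}.$$
We fix a smooth density $f_0$, supported in $\mathbb B$ and positive in its interior, and assume $M\ge2\max\{\|f_0\|_\infty,\|f_0\|_{B^s_{r,q}}\}$. For $1\le p<\infty$, the minimax risk is
$$R_n(\alpha)=\inf_{\widetilde f}\sup_{f\in\mathcal F^s_{r,q}}\big(E\|\widetilde f-f\|_p^p\big)^{1/p}.$$

### 1.1. Data-driven estimator and main results

Our estimator is of the polyhedral type [12]. A *test* is a pair $(K,z)$, where $K\ne0$ is a real continuous function in $L^2\cap L^\infty$ and $z>0$. A density $u$ *passes* it if
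$$\Big|\frac1n\sum_{i=1}^nK(Z_i)-\int K\,(\mu*u)\Big|\le2\Gamma_n(K,z),\qquad \Gamma_n(K,z):=\sqrt{\frac{2Mz}{n}}\|K\|_2+\frac{4z}{3n}\|K\|_\infty .$$
Section 3 specifies a finite family of tests, which depends only on $n$, $\alpha$ and $g$.

For each $s'\in\{i/\ln n:1\le i\le\ln^2n\}$, fix an $L^1$-dense sequence in $\mathcal F^{s'}_{r,\infty}$, omitting empty classes. Take the largest $s'$ whose sequence has a member passing all tests, and let $\widehat f_n$ be the first such member. If there is none, put $\widehat f_n=0$. This estimator does not use $s$, $q$ or $p$.

To state the rates, put
$$\delta=1-\alpha,\qquad r_d=\frac{2d}{d-1},\qquad\gamma=\Big(\frac dr-\frac{d-1}2\Big)_+,\qquad\nu_n(t)=\frac{t^{d/2}}{\sqrt n\,(\delta+t^{-\beta})},$$
$$\Phi_n=\sup_{t\ge1}\ \max_{1/t\le a\le1}a^{d/p}\min\big\{1,\ \nu_n(t),\ t^{-s}a^{-d/r}\big\}. \tag{1.2}$$
If $c_g<0$ and $\alpha<1$, let $T=\delta^{-1/\beta}$, $\sigma=T^{\beta+(d+1)/2}/\sqrt n$ and
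$$\Psi_n=\max_{1/T\le a\le\ell\le1}a^{d/p}\min\big\{1,\ \sigma\sqrt\ell,\ T^{-s}a^{-d/r}(a/\ell)^\gamma\big\}. \tag{1.3}$$
Otherwise let $\Psi_n=0$. The term (1.3) comes from waves that travel a distance $\ell$ and focus on a ball of radius $a$.

The Bochner–Riesz conjecture is the following statement. Carleson and Sjölin [4] proved it for $d=2$.

**(BR)** For every $\epsilon>0$, the function $(1-|\xi|^2)_+^\epsilon$ is a Fourier multiplier of $L^{r_d}(\mathbb R^d)$.

**Theorem 1.1.** *Let $s>0$, $r,q\in[1,\infty]$ and $1\le p<\infty$. The following statements hold uniformly in $\alpha\in[0,1]$.*

*(i) $R_n(\alpha)\gtrapprox\Phi_n+\Psi_n$.*

*(ii) If $c_g>0$, or $r\notin(2,r_d)$, or $p\le r$, then*
$$\sup_{f\in\mathcal F^s_{r,q}}\big(E\|\widehat f_n-f\|_p^p\big)^{1/p}\lessapprox\Phi_n+\Psi_n .$$

*(iii) If (BR) holds, in particular if $d=2$, then in all remaining cases this risk is $\lesssim n^\epsilon(\Phi_n+\Psi_n)$ for every $\epsilon>0$.*

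**Corollary 1.1.** *Let $c_g<0$ and $s>d/r$. Suppose that $r\notin(2,r_d)$, or $p\le r$, or $d=2$. With $\kappa=\min\{\frac dr,\frac{d-1}2\}$, put*
$$\theta_1=\frac{s}{2s+2\beta+d+1},\quad\theta_2=\frac{s-\frac dr+\frac dp}{2(s-\frac dr)+2\beta+d},\quad\theta_3=\frac{s-\kappa+\frac dp}{2(s-\kappa)+2\beta+d+1}.$$
*Then*
$$\sup_{0\le\alpha\le1}R_n(\alpha)=n^{-\min\{\theta_1,\theta_2,\theta_3\}+o(1)},\qquad R_n(1)=n^{-\min\{\frac s{2s+2\beta+d},\,\theta_2\}+o(1)}.$$

The next theorem explains why part (iii) is conditional. Recall that a Besicovitch set is a compact set that contains a unit segment in every direction.

**Theorem 1.2.** *Let $c_g<0$, $2<r<r_d$ and $r_d(1+2\gamma)\le p\le r(1+2s/d)$. Suppose that, for every $\epsilon>0$, $R_n(\alpha)\lesssim n^\epsilon(\Phi_n+\Psi_n)$ uniformly in $\alpha$. Then every Besicovitch set in $\mathbb R^d$ has lower Minkowski dimension at least $p/(p-2)$.*

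*In particular, if the conclusion of Theorem 1.1(iii) holds for one noise with $c_g<0$, then every Besicovitch set in $\mathbb R^d$ has Minkowski dimension $d$.*

The dependence of $\widehat f_n$ on $r$ cannot be removed in general.

**Theorem 1.3.** *Let $c_g<0$, $s\ge d$ and $8d<p<\infty$. There are $\alpha_n\to1$ and $c>0$ such that, for $\alpha=\alpha_n$ and large $n$, the minimax risk on $\mathcal F^s_{2,q}\cup\mathcal F^{s-d/4}_{\infty,q}$ exceeds $n^c$ times the minimax risk on either of the two classes.*

**Remark 1.1.** For fixed $\alpha$ one has $\Psi_n=O(n^{-1/2})$, and $\Phi_n$ gives the $d$-dimensional form of the exponents in [3]. Theorem 1.1 allows $G_\alpha$ to vanish. In [3, 14] one estimator serves all $(s,r)$, and Theorem 1.3 shows that this property can be lost during the transition.

**Remark 1.2.** The exponents $\theta_1$ and $\theta_2$ belong to a dense and a sparse zone, while $\theta_3$ is due to focusing. It is strictly the smallest of the three when, for example, $r=2$, $s>\beta+d$ and $p$ is large. Setting $d=1$ would give $\kappa=0$ and $\theta_3>\theta_1$, so this zone is a multivariate effect.

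**Remark 1.3.** The last conclusion of Theorem 1.2 is the Minkowski form of the Kakeya conjecture. It was proved by Davies [5] for $d=2$ and by Wang and Zahl [23] for $d=3$, and we know of no proof in all dimensions. The use of Besicovitch sets to compress wave packets goes back to Fefferman [7]; see also Bourgain [2].

## 2. Two propositions

Proposition 2.1 is the main tool for the upper bounds, and Proposition 2.2 for the lower bounds.

Suppose that $c_g<0$, and choose $t_0\ge1$ such that $g_0$ is smooth and $g_0'(t)\sim t^{-\beta-1}$ for $t\ge t_0$. Let $\delta_0\le1/2$ be a small constant depending only on $d$ and $g$. For $0<\delta\le\delta_0$, the function $G_\alpha$ vanishes on exactly one sphere of radius at least $t_0$, and this radius is $\sim\delta^{-1/\beta}$. From now on $T$ denotes this radius, which changes $\Psi_n$ only by a bounded factor. Every large $T$ occurs for some $\alpha$, and
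$$G_\alpha(\xi)=\alpha[g_0(|\xi|)-g_0(T)],\qquad|G_\alpha(\xi)|\sim\big||\xi|^{-\beta}-T^{-\beta}\big|\quad(|\xi|\ge t_0). \tag{2.1}$$

We speak of the *resonant case* when $c_g<0$, $0<\delta\le\delta_0$ and $T^d\le n$. In all other cases $\Psi_n\lesssim\Phi_n$. Indeed, $\delta>\delta_0$ gives $\Psi_n\lesssim n^{-1/2}\lesssim\Phi_n$. If $T^d>n$, then $\nu_n(T)\gtrsim1$ and one takes $t=T$ in (1.2). Both propositions concern the resonant case.

For $\ell\ge1/T$, a *wave operator of range $\ell$* is a Fourier multiplier with symbol
$$w(|\xi|/T)\int\vartheta(\tau)e^{i\tau\ell(|\xi|-T)}d\tau. \tag{2.2}$$
Here $w$ is supported in $[1/16,8]$ with $\|w^{(i)}\|_\infty\lesssim1$ for each $i$, and $\vartheta$ is supported in $\{1\le|\tau|\le4\}$ with $|\vartheta|\lesssim1$. We write $A(x)$ for the convolution kernel of a multiplier $A$.

Let $2^J\le T<2^{J+1}$ and $\Pi=\sum_{|j-J|\le2}Q_j$. The symbol of $\Pi$ is $w_0(|\xi|/T)$, with $w_0$ as in (2.2). Fix a smooth, real, even function $\vartheta_0$ with integral $1$, supported in $\{1\le|\tau|\le2\}$, and put $m(y)=\int\vartheta_0(\tau)e^{i\tau y}d\tau$. Identifying multipliers with their symbols, define
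$$U_\ell=w_0(|\xi|/T)\,m(\ell(|\xi|-T)),\qquad V_\ell=U_\ell-U_{2\ell},\qquad W_\ell=\frac{V_\ell}{\ell T^{\beta+1}G_\alpha}.$$
These symbols are real and radial. Let $\mathcal G=\{2^i/T:i\ge0\}$, let $\ell_*$ be the element of $\mathcal G$ in $[4,8)$, and let $\mathcal G_*=\{\ell\in\mathcal G:\ell<\ell_*\}$.

**Lemma 2.1.** *(a) A wave operator $A$ of range $\ell$ satisfies*
$$|A(x)|\lesssim T^{\frac{d-1}2}\ell^{-\frac{d+1}2}(1+|x|/\ell)^{-d-1}. \tag{2.3}$$
*If $\ell\ge4$, then also $|A(x)|\lesssim T^{-1}$ for $|x|\le2$.*

*(b) $U_\ell$, $V_\ell$ and $W_\ell$ are wave operators of range $\ell$.*

*(c) Under (BR), the norm of $V_\ell$ on $L^{r_d'}$ is $\lesssim T^\epsilon$ for $\ell\in\mathcal G_*$ and each $\epsilon\in(0,1)$.*

*Proof.* (a) We use the standard stationary phase estimate for the wave kernel (see [19]): for every $N$,
$$\Big|\int e^{ix\cdot\xi+iy|\xi|}w(|\xi|/T)d\xi\Big|\lesssim T^d(1+T|y|)^{-\frac{d-1}2}\big(1+T\big||x|-|y|\big|\big)^{-N}.$$
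Put $y=\tau\ell$ and integrate over $1\le|\tau|\le4$. The integral of the last factor is $\lesssim(T\ell)^{-1}$, and it is $\lesssim(T|x|)^{-N}$ when $|x|>8\ell$. This gives (2.3). If $\ell\ge4$ and $|x|\le2$, the last factor is at most $T^{-N}$.

(b) The claim is clear for $U_\ell$. For $V_\ell$, take $\vartheta_1(\tau)=\vartheta_0(\tau)-\frac12\vartheta_0(\tau/2)$. This function has integral zero on each half-line, so it has a primitive $\vartheta_2$ supported in $\{1\le|\tau|\le4\}$, and
$$\frac{m(y)-m(2y)}y=-i\int\vartheta_2(\tau)e^{i\tau y}d\tau .$$
By (2.1), $W_\ell$ has the form (2.2) with $\vartheta=-i\vartheta_2$ and
$$w(y)=w_0(y)\Big[\alpha T^{\beta+1}\int_0^1g_0'\big(T+vT(y-1)\big)dv\Big]^{-1}.$$
By (G), the bracket is $\sim1$ on $[1/16,8]$ and has bounded derivatives there.

(c) The symbol of $V_\ell$ is $F(|\xi|^2/T^2)$, where $F$ is smooth, supported in $(0,64]$, and satisfies $\|F'\|_1\lesssim1$ and $\|F''\|_1\lesssim T$. Put
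$$F_\epsilon(v)=\int_0^\infty[F'(v+y)-F'(v)]y^{-1-\epsilon}dy.$$
Then $F_\epsilon(v)=0$ for $v>64$, and $\|F_\epsilon\|_1\lesssim\int_0^\infty\min\{1,Ty\}y^{-1-\epsilon}dy\lesssim T^\epsilon$. The inversion formula for fractional derivatives gives
$$F(|\xi|^2)=C_\epsilon\int_0^{64}(1-|\xi|^2/v)_+^\epsilon\,v^\epsilon F_\epsilon(v)\,dv .$$
The claim follows from (BR), duality and the dilation invariance of multiplier norms. □

For $a,b\in\mathcal G$ with $a\le\min\{b,1\}$, define
$$\mathcal A_a=\{\varphi:\mathbb R^d\to[-1,1],\ \operatorname{supp}\varphi\subseteq\mathbb B,\ \|\varphi\|_1\le a^d\},\qquad k(a,b)=T^{d-1}a^{2d}b^{-d-1}.$$
The next result is a covering-number form of the Stein–Tomas restriction theorem. It combines Maurey's sampling method [18] with the dyadic argument of Tomas [21]. Its exponents were suggested by the bounds of Frank and Sabin [8] for orthonormal systems.

**Proposition 2.1.** *There is a set $\mathcal N_{a,b}\subseteq\mathcal A_a$ with $\ln\#\mathcal N_{a,b}\lesssim k(a,b)\ln T$, equal to $\{0\}$ if $k(a,b)\le1$, with the following property. For each $\varphi\in\mathcal A_a$ there is $\varphi_b\in\mathcal N_{a,b}$ such that, for all $\ell\in\mathcal G_*$ and $A\in\{V_\ell,W_\ell\}$,*
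$$\|A(\varphi-\varphi_b)\|_\infty\lessapprox(b/\ell)^{\frac{d+1}2},\qquad\|A(\varphi-\varphi_b)\|_2\lessapprox(a^db/\ell)^{1/2}. \tag{2.4}$$
*Moreover, for $1\le r\le2$,*
$$\|V_\ell(\varphi-\varphi_b)\|_{r'}\lessapprox a^{d/r'}(b/\ell)^\gamma. \tag{2.5}$$
*Under (BR), (2.5) also holds for $2<r<r_d$, with an additional factor $T^\epsilon$.*

*Proof.* If $A\in\{V_\ell,W_\ell\}$ has the symbol (2.2), then $A^2$ has the symbol
$$w^2(|\xi|/T)\int_{|\tau|\le8}(\vartheta*\vartheta)(\tau)e^{i\tau\ell(|\xi|-T)}d\tau .$$
For $\ell'\in\mathcal G$ with $\ell'\le4\ell$, the part $\ell'\le|\tau|\ell<2\ell'$ of this integral equals $(\ell'/\ell)A_{\ell'}$, where $A_{\ell'}$ is a wave operator of range $\ell'$. Hence
$$A^2=A_{<b}+\sum_{b\le\ell'\le4\ell}\frac{\ell'}\ell A_{\ell'}, \tag{2.6}$$
where the symbol of $A_{<b}$ is $O(b/\ell)$.

Let $\mathcal W$ consist of all these operators $A$ and $A_{\ell'}$. It has $O(\ln^2T)$ members. Writing $\ell(D)$ for the range of $D$, define a seminorm on finite measures by
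$$\|\psi\|_*=\max_{D\in\mathcal W}\ell(D)^{\frac{d+1}2}\|D\psi\|_\infty .$$
Put $k=k(a,b)$. By (2.3), every $\varphi\in\mathcal A_a$ satisfies $\|\varphi\|_*\lesssim a^dT^{(d-1)/2}=\sqrt k\,b^{(d+1)/2}$. We construct $\mathcal N_{a,b}$ so that
$$\|\varphi-\varphi_b\|_*\lessapprox b^{\frac{d+1}2}. \tag{2.7}$$
For $k\le1$, the choice $\varphi_b=0$ works.

Let $k>1$. Consider a random measure that equals $0$ with probability $1-a^{-d}\|\varphi\|_1$, and otherwise puts the mass $a^d\operatorname{sgn}\varphi(y)$ at a point $y$ drawn from the density $|\varphi|/\|\varphi\|_1$. Its mean is $\varphi$. Let $\widetilde\varphi$ be the average of $\lceil k\rceil$ independent copies.

Take $\varrho=2+\ln T$. Functions with spectrum in $B_{8T}$ satisfy $\|\cdot\|_\infty\lesssim T^{d/\varrho}\|\cdot\|_\varrho\lesssim\|\cdot\|_\varrho$. Symmetrization and Khintchine's inequality therefore give
$$E\|D(\widetilde\varphi-\varphi)\|_\infty\lesssim\sqrt{\varrho/k}\;a^d\|D(\cdot)\|_\varrho\qquad(D\in\mathcal W).$$
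Using (2.3) and summing over $\mathcal W$, we get $E\|\widetilde\varphi-\varphi\|_*\lessapprox b^{(d+1)/2}$. Fix a realization that satisfies this bound.

Move its atoms to a fixed $T^{-d}$-net of $\mathbb B$ with $O(T^{d^2})$ points. Since $\|\nabla D(\cdot)\|_\infty\lesssim T\|D(\cdot)\|_\infty$ and $k\le T^{d-1}$, this causes an error $\lesssim T^{1-d}\sqrt k\,b^{(d+1)/2}\le b^{(d+1)/2}$ in $\|\cdot\|_*$. At most $\exp(Ck\ln T)$ measures can result. Thus $\mathcal A_a$ is covered by that many balls of radius $\lessapprox b^{(d+1)/2}$. Choosing one element of $\mathcal A_a$ from each ball that meets it proves (2.7).

The first bound in (2.4) is contained in (2.7). Put $\psi=\varphi-\varphi_b$, so that $\|\psi\|_1\le2a^d$ and $\|\psi\|_2^2\le4a^d$. By (2.6) and (2.7),
$$\|A\psi\|_2^2=\langle A^2\psi,\psi\rangle\lessapprox\frac b\ell a^d+\sum_{\ell'\ge b}\frac{\ell'}\ell\Big(\frac b{\ell'}\Big)^{\frac{d+1}2}a^d\lesssim\frac{a^db}\ell .$$

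For $r\le2$, Hölder's inequality between the two bounds in (2.4) gives (2.5), because $\frac1{r'}+\frac{d+1}2(1-\frac2{r'})=\gamma$. Under (BR), Lemma 2.1(c) gives $\|V_\ell\psi\|_{r_d'}\lesssim T^\epsilon a^{d/r_d'}$. This is the required bound at $r=r_d$, where $\gamma=0$. Since $\gamma$ is affine in $1/r$ on $[2,r_d]$, Hölder's inequality between $L^2$ and $L^{r_d'}$ completes the proof. □

We turn to lower bounds. The inequalities (2.8) and (2.9) and Lemma 2.2 hold for every $\alpha$ and either sign of $c_g$. Fix an integer $N$ with $2N\ge2\beta+d+1$, and a smooth function $\phi$ with $I_{B_{1/8}}\le\phi\le I_{B_{1/4}}$. Put
$$h_0=\mu*f_0,\qquad\mathcal I(v)=n\int\frac{(\mu*v)^2}{h_0}.$$
If $t\ge1$, $w$ is smooth with support in $B_{1/4}$ and $v=(-t^{-2}\Delta)^Nw$, then
$$\mathcal I(v)\lesssim n\|\mu*v\|_2^2+nt^{-2N}\|v\|_\infty\|w\|_1. \tag{2.8}$$

To see this, write $g=P_jg+(g-P_jg)$ with a large fixed $j$. All derivatives of the first term are integrable. By (G), the second term is smooth away from the origin and decreases rapidly with all its derivatives. So all derivatives of $g$ are integrable outside any neighbourhood of $0$. Since $g^{ft}$ does not decrease rapidly, $g$ cannot vanish near $0$. Therefore $h_0\gtrsim1$ on $B_{1/2}$, which accounts for the first term of (2.8).

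Outside $B_{1/2}$ we have $\mu*v=\alpha g_1*v$ with $g_1=(1-\phi)g$. The second term follows from $|\mu*v|\lesssim\|v\|_\infty h_0$ and $\|g_1*v\|_1\le t^{-2N}\|\Delta^Ng_1\|_1\|w\|_1$.

We also use the elementary bound
$$\|v\|_{B^s_{r,q}}\lesssim t^s\max_{0\le i\le s+1}t^{-i}\|\nabla^iv\|_r\qquad(t\ge1). \tag{2.9}$$

**Lemma 2.2.** *Let $v_1,\dots,v_k$ be real smooth functions with integral zero and support in $B_{1/4}$, and put $v_\zeta=\sum\zeta_iv_i$. Suppose that $\mathcal I(v_\zeta)\le|\zeta|^2$ for all $\zeta\in\mathbb R^k$. Suppose also that $E\|v_\zeta\|_\infty+E\|v_\zeta\|_{B^s_{r,q}}\le c_1$ for standard Gaussian $\zeta$, where $c_1$ is a small constant. Then $R_n(\alpha)\gtrsim\|(\sum v_i^2)^{1/2}\|_p$.*

*Proof.* Let $\Theta$ be the set of $\zeta$ with $|v_\zeta|\le f_0/2$ and $f_\zeta:=f_0+v_\zeta\in\mathcal F^s_{r,q}$. By Markov's inequality, its Gaussian measure is at least $0.9$.

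Fix $x$ with $S(x):=(\sum v_i(x)^2)^{1/2}>0$, and let $\omega=(v_i(x))_i/S(x)$. Then $|\omega|=1$ and $f_{\zeta+\omega}(x)-f_\zeta(x)=S(x)$. If $\zeta$ and $\zeta+\omega$ belong to $\Theta$, the Kullback divergence between the two laws of the sample is at most $2\mathcal I(v_\omega)\le2$. The two-point bound [22, Chapter 2] shows that, for any estimator, $L_x(\zeta):=E_{f_\zeta}|\widetilde f(x)-f_\zeta(x)|^p$ satisfies
$$L_x(\zeta)+L_x(\zeta+\omega)\gtrsim S(x)^p .$$
Let $\mathfrak n$ be the standard Gaussian density. Integrate this inequality against $\min\{\mathfrak n(\zeta),\mathfrak n(\zeta+\omega)\}I_\Theta(\zeta)I_\Theta(\zeta+\omega)$, whose integral is at least $0.6-0.2$. This gives $\int_\Theta L_x\,\mathfrak n\gtrsim S(x)^p$. It remains to integrate over $x$. □

For $\eta\in L^2(\mathbb S)$, the function $\mathcal H\eta(x)=\int_{\mathbb S}e^{iTx\cdot\omega}\eta(\omega)d\omega$ solves $\Delta u+T^2u=0$.

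**Proposition 2.2.** *Let $1/T\le\ell\le1$, and let $\eta_1,\dots,\eta_k\in L^2(\mathbb S)$ satisfy $\|\sum\zeta_i\eta_i\|_2\lesssim|\zeta|$ for all $\zeta\in\mathbb C^k$. With $\Sigma=(\sum|\mathcal H\eta_i|^2)^{1/2}$, we have $\Sigma\lesssim1$ and*
$$R_n(\alpha)\gtrapprox\min\Big\{1,\ \sigma\sqrt\ell,\ \frac{T^{-s}}{\|\Sigma\|_{L^r(B_\ell)}}\Big\}\,\|\Sigma\|_{L^p(B_{\ell/8})}.$$

*Proof.* The bound $\Sigma\lesssim1$ follows by duality from $|\mathcal H\eta|\lesssim\|\eta\|_2$. For $u=\operatorname{Re}\mathcal H\eta$, put
$$\mathcal L_\ell u=(-T^{-2}\Delta)^N(\phi_\ell u),\qquad\phi_\ell=\phi(\cdot/\ell).$$
This function has integral zero and equals $u$ on $B_{\ell/8}$. The interior estimate for the Helmholtz equation,
$$T^{-i}|\nabla^iu(x)|\lesssim T^d\int_{|y-x|\le1/(2T)}|u(y)|dy, \tag{2.10}$$
shows that, for $1\le\varrho\le\infty$,
$$T^{-i}\|\nabla^i\mathcal L_\ell u\|_\varrho+T^{-i-d/\varrho}\|\nabla^i\mathcal L_\ell u\|_\infty\lesssim\|u\|_{L^\varrho(B_\ell)}. \tag{2.11}$$

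By (2.1) and $|G_\alpha|\le1$,
$$|G_\alpha(\xi)|(|\xi|/T)^{2N}\lesssim T^{-\beta}\big|1-|\xi|^2/T^2\big|(1+|\xi|/T)^{2N}.$$
Furthermore, $(1+T^{-2}\Delta)(\phi_\ell u)=T^{-2}(2\nabla\phi_\ell\cdot\nabla u+u\Delta\phi_\ell)$. Plancherel's identity and (2.10) yield
$$\|\mu*\mathcal L_\ell u\|_2\lesssim T^{-\beta}(T\ell)^{-1}\|u\|_{L^2(B_\ell)}.$$
The trace inequality [11, Theorem 7.1.26] states that $\|\mathcal H\eta\|^2_{L^2(B_\ell)}\lesssim\ell T^{1-d}\|\eta\|_2^2$. Together with (2.8), this gives
$$\mathcal I(\mathcal L_\ell u)\lesssim\frac{\|\eta\|_2^2}{\sigma^2\ell}. \tag{2.12}$$

Apply Lemma 2.2 to the $2k$ functions $H\mathcal L_\ell\operatorname{Re}\mathcal H\eta_i$ and $H\mathcal L_\ell\operatorname{Im}\mathcal H\eta_i$, where $H>0$. Their square function equals $H\Sigma$ on $B_{\ell/8}$. The Gaussian combination is $v_\zeta=\mathcal L_\ell u_\zeta$, where $u_\zeta(x)$ has variance $H^2\Sigma(x)^2$. Hence $E\|u_\zeta\|_{L^\varrho(B_\ell)}\lesssim\sqrt\varrho\,H\|\Sigma\|_{L^\varrho(B_\ell)}$ for finite $\varrho$. Using (2.9) and (2.11), with $\varrho=2+\ln T$ for the supremum norms, we find
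$$E\|v_\zeta\|_\infty\lessapprox H,\qquad E\|v_\zeta\|_{B^s_{r,q}}\lessapprox HT^s\|\Sigma\|_{L^r(B_\ell)}.$$
In view of (2.12), the lemma applies when $H$ is the minimum in the statement divided by $C(\ln n)^C$. □

## 3. Proofs

*Proof of Theorem 1.1(i).* We first treat $\Phi_n$. A term of (1.2) is at most $t^{-s\min\{1,r/p\}}$, while the term with $t=a=1$ is $\sim n^{-1/2}$. So it suffices to consider $t\le n^C$.

Let $\{x_i\}$ be a maximal $1/(2t)$-separated subset of $B_{a/8}$. It has $\sim(ta)^d$ points. The functions
$$v_i=H(-t^{-2}\Delta)^N[\phi(2t(\cdot-x_i))]$$
have disjoint supports in $B_{1/4}$. Since $|G_\alpha(\xi)|(|\xi|/t)^{2N}\lesssim(\delta+t^{-\beta})(1+|\xi|/t)^{2N}$, (2.8) and (2.9) give
$$\mathcal I(v_\zeta)\lesssim\frac{H^2|\zeta|^2}{\nu_n(t)^2},\qquad E\|v_\zeta\|_\infty\lessapprox H,\qquad E\|v_\zeta\|_{B^s_{r,q}}\lessapprox Ht^sa^{d/r}.$$
Also $\|(\sum v_i^2)^{1/2}\|_p\sim Ha^{d/p}$. Lemma 2.2 yields $R_n(\alpha)\gtrapprox\Phi_n$.

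For $\Psi_n$ we may assume the resonant case. Given $1/T\le a\le\ell\le1$, let $\{\eta_i\}$ be an orthonormal basis of spherical harmonics of degrees at most $Ta$. Then $\Sigma(x)$ is the norm of the projection of $\omega\mapsto e^{iTx\cdot\omega}$ onto their span. The spherical gradient of this function is bounded by $T|x|$, and the omitted eigenvalues of the spherical Laplacian exceed $(Ta)^2$. Hence
$$\Sigma(x)^2\ge|\mathbb S|(1-|x|^2/a^2),\qquad\|\Sigma\|_{L^p(B_{\ell/8})}\gtrsim a^{d/p}.$$

For a harmonic $\eta$ of degree $j$, we have [20, Chapter IV]
$$|\mathcal H\eta(x)|=(2\pi)^{d/2}(T|x|)^{1-d/2}\,|J_{j+d/2-1}(T|x|)|\,|\eta(x/|x|)| .$$
The Bessel functions satisfy $J_\lambda(y)^2\le1/y$ for $y>2\lambda\ge0$ [24, §13.74]. The addition theorem gives $\sum|\eta_i|^2\lesssim(Ta)^{d-1}$. Together with $\Sigma\lesssim1$, these facts show that
$$\Sigma(x)\lesssim(1+|x|/a)^{-\frac{d-1}2},\qquad\|\Sigma\|_{L^r(B_\ell)}\lessapprox a^{d/r}(\ell/a)^\gamma .$$
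Proposition 2.2 now gives $R_n(\alpha)\gtrapprox\Psi_n$. □

*Proof of Theorem 1.1(ii) and (iii).* We may assume that $n$ is large. In case (iii), the symbol $\lessapprox$ also allows a factor $n^\epsilon$.

**Step 1: Low frequencies.** For fixed $j_0$, every bounded function $e$ supported in $\mathbb B$ satisfies
$$\|e\|_p\le C(j_0)\|e-P_{j_0}e\|_{L^p(\mathbb B)}, \tag{3.1}$$
with a constant independent of $p$. Indeed, $D=I_{\mathbb B}P_{j_0}I_{\mathbb B}$ is compact on $L^2(\mathbb B)$ and $0\le D\le1$. An eigenfunction with eigenvalue $1$ would have both compact support and compact spectrum, which is impossible. So $1-D$ is invertible on $L^2(\mathbb B)$. Since $D$ maps $L^1(\mathbb B)$ boundedly into $L^\infty(\mathbb B)$, the identity $(1-D)^{-1}=1+D+D(1-D)^{-1}D$ proves (3.1).

In the resonant case, fix $j_0$ with $2^{j_0}\ge t_0$. Take $\delta_0$ so small that $J>j_0+4$ and
$$C(j_0)\|U_{\ell_*}e\|_{L^p(\mathbb B)}\le\tfrac12\|e\|_p \tag{3.2}$$
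for all such $e$ and all $p$. This is possible by Lemma 2.1(a). The *regular blocks* are the $Q_j$ with $j>j_0$ and $|j-J|>2$, of frequency $t=2^j$, together with $\Pi-U_{1/T}$, of frequency $t=T$. Thus $1-P_{j_0}$ is the sum of the regular blocks and
$$U_{1/T}=\sum_{\ell\in\mathcal G_*}V_\ell+U_{\ell_*}. \tag{3.3}$$

In the other cases, take a larger constant $j_0$, depending on $\delta_0$, and call every $Q_j$ with $j>j_0$ regular.

In all cases, a regular block $A$ of frequency $t\le n^{1/d}/4$ satisfies
$$|A/G_\alpha|\lesssim(\delta+t^{-\beta})^{-1} \tag{3.4}$$
at the level of symbols. This follows from (G) and (2.1), and for $\Pi-U_{1/T}$ also from $m(0)=1$.

**Step 2: The tests.** We use two kinds of tests, discarding zero kernels.

(a) Let $A$ be a regular block of frequency at most $n^{1/d}/4$ or, in the resonant case, one of the $V_\ell$ with $\ell\in\mathcal G_*$. For each $x$ in an $n^{-3}$-net of $\mathbb B$ with $O(n^{3d})$ points, take $K=(A/G_\alpha)(x-\cdot)$ and $z=\ln^2n$.

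(b) In the resonant case, let $\ell\in\mathcal G_*$ and $a,b\in\mathcal G$ with $a\le\min\{b,\ell,1\}$ and $k(a,b)>1$. For $\varphi'\in\mathcal N_{a,b}$ and $\varphi''\in\mathcal N_{a,2b}$, take
$$K=\ell T^{\beta+1}W_\ell(\varphi'-\varphi''),\qquad z=k(a,b)\ln^2n.$$

Since $\|\mu*f\|_\infty\le M$, Bernstein's inequality [17] shows that the empirical mean of $K$ deviates from its expectation by more than $\Gamma_n(K,z)$ with probability at most $2e^{-z}$. There are at most $n^C$ tests (a). There are $O(\ln^3n)$ triples $(a,b,\ell)$, each with at most $\exp(Ck(a,b)\ln n)$ tests (b). Hence the probability of any such deviation is $O(n^{-p})$. As the loss is bounded and $\Phi_n\gtrsim n^{-1/2}$, we may disregard this event.

On its complement, every density sufficiently close to $f$ in $L^1$ passes all tests. So the selected smoothness is at least $s-1/\ln n$, and $e=\widehat f_n-f$ satisfies
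$$\|e\|_\infty\le M,\qquad\|Q_je\|_r\le2M2^{-j(s-1/\ln n)},\qquad\Big|\int K\,(\mu*e)\Big|\le3\Gamma_n(K,z) \tag{3.5}$$
for all $j$ and all tests. The rest of the proof is deterministic.

For a test (a), the integral in (3.5) equals $Ae(x)$. Since $\|\nabla Ae\|_\infty\lesssim n^2$, the bound extends from the net to $\mathbb B$ with an error $O(1/n)$.

**Step 3: Regular blocks.** Let $A$ be a regular block of frequency $t\le n^C$. If $t\le n^{1/d}/4$, then (3.4) gives $\Gamma_n\lessapprox\nu_n(t)$ for its tests. Otherwise $\nu_n(t)\gtrsim1$. By (3.5) and Bernstein's inequality for band-limited functions,
$$\|Ae\|_r\lesssim t^{-s},\qquad\|Ae\|_{L^\infty(\mathbb B)}\lessapprox H:=\min\{1,\nu_n(t),t^{d/r-s}\}.$$
If $p\le r$ or $H\le t^{-s}$, then $\|Ae\|_{L^p(\mathbb B)}\lessapprox\min\{H,t^{-s}\}\le\Phi_n$. Otherwise $H=t^{-s}a^{-d/r}$ for some $a\in[1/t,1]$, and
$$\|Ae\|_{L^p(\mathbb B)}\lessapprox H^{1-r/p}t^{-sr/p}=a^{d/p}H\le\Phi_n .$$

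For $t>n^C$, we use $\|Ae\|_{L^p(\mathbb B)}\lesssim t^{-\frac s2\min\{1,r/p\}}$. These terms sum to $O(n^{-1/2})$ if $C$ is large. So the regular blocks contribute $\lessapprox\Phi_n$ in total. By (3.1), this completes the proof outside the resonant case.

In the resonant case, define
$$F=I_{\mathbb B}\min\Big\{|U_{1/T}e|,\ \sum_{\ell\in\mathcal G_*}|V_\ell e|\Big\}.$$
By (3.3), $|U_{1/T}e|\le F+|U_{\ell_*}e|$ on $\mathbb B$. In view of (3.1) and (3.2), it remains to prove $\|F\|_p\lessapprox\Psi_n$.

**Step 4: Elementary bounds.** Put $\bar e=\sum_{|j-J|\le3}Q_je$. Then $\|\bar e\|_r\lesssim T^{-s}$ and $U_\ell e=U_\ell\bar e$ for every $\ell$. By (2.3), the kernels of the tests (a) for $V_\ell$ satisfy
$$\|K\|_2\lesssim\sqrt n\,\sigma\sqrt\ell,\qquad\|K\|_\infty\lesssim\ell^{-d/2}\sqrt n\,\sigma\sqrt\ell.$$
Since $\ell^{-d}\le T^d\le n$, we obtain
$$\|V_\ell e\|_{L^\infty(\mathbb B)}\lessapprox\sigma\sqrt\ell. \tag{3.6}$$
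Applying (2.3) also to $U_{1/T}$ gives
$$\|F\|_r\lesssim T^{-s},\qquad\|F\|_\infty\lessapprox\min\{1,\sigma,T^{d/r-s}\}. \tag{3.7}$$
If $p\le r$, then $\|F\|_p\lessapprox\min\{\sigma,T^{-s}\}\le\Psi_n$. If $r\ge r_d$, then $\gamma=0$, and the argument of Step 3 bounds $\|F\|_p$ by the terms of (1.3) with $\ell=1$. From now on, $r<r_d$ and (2.5) is available.

**Step 5: Chaining.** Let $\ell\in\mathcal G_*$ and $a,b\in\mathcal G$ with $a\le\min\{b,\ell,1\}$. We claim that, for every $\Omega\subseteq\mathbb B$ with $|\Omega|\le a^d$,
$$a^{-d}\int_\Omega|V_\ell e|\lessapprox\sigma\sqrt\ell\,(a/b)^{d/2}+T^{-s}a^{-d/r}(b/\ell)^\gamma. \tag{3.8}$$

Take $\varphi=I_\Omega\operatorname{sgn}(V_\ell e)\in\mathcal A_a$ and write
$$\varphi=(\varphi-\varphi_b)+\sum_{b'\in\mathcal G,\ b'\ge b}(\varphi_{b'}-\varphi_{2b'}).$$
The terms with $k(a,b')\le1$ vanish. By (2.5),
$$\Big|\int(\varphi-\varphi_b)V_\ell e\Big|\le\|\bar e\|_r\|V_\ell(\varphi-\varphi_b)\|_{r'}\lessapprox T^{-s}a^{d/r'}(b/\ell)^\gamma .$$
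Each remaining term corresponds to a test (b). With $k=k(a,b')$, (2.4) and (3.5) give
$$\begin{aligned}\Big|\int(\varphi_{b'}-\varphi_{2b'})V_\ell e\Big|&\lessapprox\ell T^{\beta+1}\Big[\sqrt{\frac kn}\Big(\frac{a^db'}\ell\Big)^{1/2}+\frac kn\Big(\frac{b'}\ell\Big)^{\frac{d+1}2}\Big]\\&=a^d\sigma\sqrt\ell\Big(\frac a{b'}\Big)^{d/2}\Big[1+\Big(\frac{T^{d-1}}{nb'}\Big)^{1/2}\Big(\frac a\ell\Big)^{d/2}\Big].\end{aligned}$$
The last bracket is at most $2$, because $b'\ge1/T$, $T^d\le n$ and $a\le\ell$. Summing over $b'$ proves (3.8).

**Step 6: Conclusion.** For $a\in\mathcal G$ with $1/T<a\le1$, put
$$\overline F(a)=\sup_{|\Omega|\le a^d}a^{-d}\int_\Omega F,$$
and put $\overline F(1/T)=\|F\|_\infty$. Splitting the integral of the decreasing rearrangement of $F$ at the points $a^d$ gives
$$\|F\|_p^p\lesssim\sum_{a\in\mathcal G,\ a\le1}a^d\,\overline F(a)^p. \tag{3.9}$$

Write $\lambda_a(\ell)=T^{-s}a^{-d/r}(a/\ell)^\gamma$. For each $\ell_0\in\mathcal G\cap[a,1]$,
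$$\overline F(a)\lessapprox\sigma\sqrt{\ell_0}+\lambda_a(\ell_0). \tag{3.10}$$
To prove this, use $F\le\sum_\ell|V_\ell e|$ and bound the terms with $\ell\le\ell_0$ by (3.6). If $\ell>\ell_0$ and $a>1/T$, apply (3.8) with $b=a\ell/\ell_0$, and note that $\sqrt\ell\,(\ell_0/\ell)^{d/2}\le\sqrt{\ell_0}$. If $\ell>\ell_0$ and $a=1/T$, then (2.3) gives
$$\|V_\ell e\|_\infty\le\|V_\ell(\cdot)\|_{r'}\|\bar e\|_r\lesssim T^{-s+\frac{d-1}2}\ell^{-\gamma}=\lambda_{1/T}(\ell)\le\lambda_{1/T}(\ell_0).$$

By (3.7), also $\overline F(a)\lessapprox\min\{1,\sigma,\lambda_a(a)\}$. We deduce that
$$\overline F(a)\lessapprox\max_{a\le\ell\le1}\min\{1,\sigma\sqrt\ell,\lambda_a(\ell)\}.$$
Indeed, if $\lambda_a(a)\le\sigma\sqrt a$, take $\ell=a$, and if $\sigma\le\lambda_a(1)$, take $\ell=1$. Otherwise $\sigma\sqrt\ell$ and $\lambda_a(\ell)$ cross in $[a,1]$, and we use (3.10) with $\ell_0$ within a factor $2$ of the crossing point. Hence $a^{d/p}\overline F(a)\lessapprox\Psi_n$, and (3.9) completes the proof. □

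*Proof of Corollary 1.1.* We use (1.3) with $T=\delta^{-1/\beta}$, which ranges over $[1,\infty)$. Write
$$T=x_1x_2x_3,\qquad a=(x_2x_3)^{-1},\qquad\ell=x_2^{-1},\qquad x_1,x_2,x_3\ge1.$$
The expression in (1.3) becomes $\prod x_i^{-e_i}\min\{1,\ n^{-1/2}\prod x_i^{b_i},\ \prod x_i^{-s_i}\}$, where
$$(s_i)=\Big(s,\ s-\frac dr,\ s-\kappa\Big),\quad(b_i)=\Big(\beta+\frac{d+1}2,\ \beta+\frac d2,\ \beta+\frac{d+1}2\Big),\quad(e_i)=\Big(0,\frac dp,\frac dp\Big).$$
Here $s_i>0$ and $\theta_i=(s_i+e_i)/(2s_i+2b_i)$.

Let $\theta=\min\theta_i$, so that $\theta<1/2$. Bound the minimum by the geometric mean of its last two entries, with weights $2\theta$ and $1-2\theta$. Every $x_i$ then has a nonpositive exponent, so $\Psi_n\le n^{-\theta}$. The value $n^{-\theta_i}$ is attained when $x_i=n^{1/(2s_i+2b_i)}$ and the other two variables equal $1$.

The quantity $\Phi_n$ is largest at $\alpha=1$. There the same computation applies with $x_3=1$ and $b_1=\beta+d/2$. Theorem 1.1 now gives both assertions. □

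For the last two proofs, note that in the resonant case
$$\nu_n(t)\lesssim\sigma T^{-1/2}(t/T)^{d/2}\qquad(t\ge1). \tag{3.11}$$

*Proof of Theorem 1.2.* Let $\mathcal E$ be a Besicovitch set, and let $\mathcal E_\rho$ be its $\rho$-neighbourhood, with $\rho$ small. Constants may depend on $\mathcal E$. Put
$$a=\rho^{d/\gamma},\qquad T=\rho^{-C_1},\qquad n=\lceil T^{2\beta+d+1+2s}(a\rho)^{d-1}\rceil,$$
and choose $\alpha$ corresponding to $T$. If the constant $C_1$ is large, we are in the resonant case, $\ln n\sim\ln(1/\rho)$, and
$$\sigma\sim T^{-s}(a\rho)^{-\frac{d-1}2}\le1,\qquad a\rho\ge T^{-1/4},\qquad T^{-(1-r/p)/2}\le(a\rho)^{d/p}. \tag{3.12}$$

**Step 1: The predicted risk.** Let $\lambda=r_d/p$. Bound the minimum in (1.3) by the geometric mean of its last two entries, with weights $1-\lambda$ and $\lambda$. The powers of the focal radius cancel. The exponent of $\ell$ is $(1-\lambda)/2-\gamma\lambda$, which is nonnegative by the assumption on $p$. Hence
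$$\Psi_n\le\sigma^{1-\lambda}T^{-s\lambda}\sim\sigma(a\rho)^{d/p}.$$

By (3.11), the terms of (1.2) with $t\le T$ are $\lesssim\sigma T^{-1/2}$. Since $p\le r(1+2s/d)$, those with $t>T$ are at most
$$\nu_n(t)^{1-r/p}t^{-sr/p}\lesssim(\sigma T^{-1/2})^{1-r/p}T^{-sr/p}.$$
Using $T^{-s}\lesssim\sigma$ and (3.12), we conclude that
$$\Phi_n+\Psi_n\lesssim\sigma(a\rho)^{d/p}. \tag{3.13}$$

**Step 2: Wave packets.** Let $\{\omega_j\}$ be a maximal $T^{-1/2}$-separated subset of $\mathbb S$, and let $\pi_j$ be the orthogonal projection onto $\omega_j^\perp$. For $y$ in a cubic lattice of mesh $T^{-1/2}$ in $\omega_j^\perp$, put
$$\eta_{j,y}(\omega)=T^{\frac{d-1}4}\phi\big(C_2\sqrt T(\omega-\omega_j)\big)e^{-iTy\cdot\omega},$$
where $C_2$ is a large constant. Different $j$ give disjoint supports. For fixed $j$, use $\zeta=\sqrt T\pi_j\omega$ as the variable. Parseval's identity then shows that this system satisfies the hypothesis of Proposition 2.2.

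In the same variable, the phase of the integral $\mathcal H\eta_{j,y}(x)$ is
$$Tx\cdot\omega_j+\sqrt T(\pi_jx-y)\cdot\zeta+(x\cdot\omega_j)\,T\big(\sqrt{1-|\zeta|^2/T}-1\big).$$
For $x\in\mathbb B$, the last term is $O(|\zeta|^2)$ and has bounded derivatives. Integration by parts gives, for every $N'$,
$$|\mathcal H\eta_{j,y}(x)|\lesssim T^{-\frac{d-1}4}(1+\sqrt T|\pi_jx-y|)^{-N'}. \tag{3.14}$$
If $|\pi_jx-y|\le\sqrt{d/T}$, the phase varies by less than $1$ on the support, so that $|\mathcal H\eta_{j,y}(x)|\gtrsim T^{-(d-1)/4}$.

Let $\{e_i\}$ be a maximal $\rho$-separated subset of $\mathbb S$. Let $x_i$ be the midpoint of a segment of length $a$ and direction $e_i$ contained in $a\mathcal E$. For each $j$, choose $i(j)$ with $|\omega_j-e_{i(j)}|\le\rho$. Keep the packets with $|y-\pi_jx_{i(j)}|\le2a\rho$, and let $\Sigma$ be their square function.

**Step 3: The norms of $\Sigma$.** The packets with index $j$ contribute $\gtrsim T^{-(d-1)/2}$ to $\Sigma^2$ on the tube
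$$\{x:\ |\pi_j(x-x_{i(j)})|\le a\rho,\ |x-x_{i(j)}|\le a/2\}.$$
This tube has volume $\sim a^d\rho^{d-1}$ and lies in $a\mathcal E_{2\rho}\subseteq B_{1/8}$. There are $\sim T^{(d-1)/2}$ indices $j$, so $\int_{a\mathcal E_{2\rho}}\Sigma^2\gtrsim a^d\rho^{d-1}$. By Hölder's inequality,
$$\|\Sigma\|_{L^p(B_{1/8})}\gtrsim a^{d/p}\rho^{\frac{d-1}2}|\mathcal E_{2\rho}|^{\frac1p-\frac12}. \tag{3.15}$$

Next, let $a/\rho\le|x|\le1$. By (3.12) and (3.14), the indices $j$ with $|\pi_j(x-x_{i(j)})|>3a\rho$ contribute $O(T^{-d})$ to $\Sigma(x)^2$ in total. Each of the other indices contributes $O(T^{-(d-1)/2})$.

For such an index, $\omega_j$ is within $O(a\rho/|x|)$ of $\pm(x-x_{i(j)})/|x-x_{i(j)}|$, and hence within $O(\rho)$ of $\pm x/|x|$. So only $O(1)$ values of $i(j)$ occur, each for $O((\sqrt Ta\rho/|x|)^{d-1})$ indices $j$. It follows that $\Sigma(x)\lesssim(a\rho/|x|)^{(d-1)/2}$.

Using $\Sigma\lesssim1$ on $B_{a/\rho}$, the inequality $r<r_d$ and the choice of $a$, we obtain
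$$\|\Sigma\|_{L^r(\mathbb B)}\lesssim(a/\rho)^{d/r}+(a\rho)^{\frac{d-1}2}\lesssim(a\rho)^{\frac{d-1}2}\sim T^{-s}/\sigma .$$

**Step 4: Comparison.** Proposition 2.2 with $\ell=1$ and (3.15) give
$$R_n(\alpha)\gtrapprox\sigma a^{d/p}\rho^{\frac{d-1}2}|\mathcal E_{2\rho}|^{\frac1p-\frac12}.$$
Compare this with the hypothesis and (3.13). For every $\epsilon>0$ and all small $\rho$, we find
$$|\mathcal E_{2\rho}|\gtrsim\rho^{\,d-\frac p{p-2}+\epsilon},$$
which is the first assertion. For the second, fix $s$, take $p=r_d(1+2\gamma)$ and let $r\uparrow r_d$. The condition $p\le r(1+2s/d)$ eventually holds, and $p/(p-2)\to d$. □

*Proof of Theorem 1.3.* Put $z=s-(2d-1)/4>0$, and choose $\alpha_n$ so that $T=n^{1/(2\beta+d+1+2z)}$. We are then in the resonant case, and $\sigma=T^{-z}$.

We first bound the two minimax risks. By (3.11), the terms of (1.2) with $t\le T$ are $\lesssim\sigma T^{-1/2}$ for both classes. For $\mathcal F^{s-d/4}_{\infty,q}$, the other terms and $\Psi_n$ are at most $T^{-s+d/4}\le\sigma T^{-1/4}$. For $\mathcal F^s_{2,q}$, geometric means and the assumption $s\ge d$ give
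$$\Psi_n\le\big(\sigma T^{-s+\frac{d-1}2}\big)^{1/2}=\sigma T^{-1/8},\qquad\sup_{t>T}\big(\nu_n(t)\,t^{d/2-s}\big)^{1/2}\lesssim\sigma T^{-1/8}.$$
By Theorem 1.1(ii), both minimax risks are $\lessapprox\sigma T^{-1/8}$.

Now let $u=c_2\sigma\,\mathcal H1$, with a small constant $c_2$. Then $|u(x)|\lesssim c_2\sigma(1+T|x|)^{-(d-1)/2}$, and $u\gtrsim c_2\sigma$ on $B_{1/T}$. With $\ell=T^{-1/2}$, put
$$f_1=f_0+\mathcal L_\ell u,\qquad f_2=f_0+\mathcal L_\ell u-\mathcal L_1u .$$
Both perturbations have integral zero and supremum norm $O(\sigma)$.

Since $\|u\|_{L^2(B_\ell)}\lesssim c_2T^{-s}$, (2.9) and (2.11) show that $f_1\in\mathcal F^s_{2,q}$. The function $f_2-f_0$ vanishes on $B_{\ell/8}$. So (2.10) gives
$$T^{-i}\|\nabla^i(f_2-f_0)\|_\infty\lesssim c_2\sigma T^{-\frac{d-1}4}=c_2T^{-s+d/4},$$
and $f_2\in\mathcal F^{s-d/4}_{\infty,q}$.

Finally, $f_1-f_2=\mathcal L_1u$ has $L^p$ norm $\gtrsim\sigma T^{-d/p}$, while $\mathcal I(\mathcal L_1u)\lesssim1$ by (2.12). By the two-point bound, the minimax risk on the union is $\gtrsim\sigma T^{-d/p}$. Since $d/p<1/8$, the theorem follows. □

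## 4. Conclusions

For radial noise satisfying (G) and $d\ge2$, the quantity $\Phi_n+\Psi_n$ describes the passage from error-free estimation to deconvolution. It is the minimax risk up to logarithmic factors when $c_g>0$, $r\notin(2,r_d)$ or $p\le r$. In the plane, it is the minimax risk up to factors $n^\epsilon$ for all parameters.

For $d\ge3$, we have not proved the upper bound unconditionally in the remaining range. We have shown that it follows from the Bochner–Riesz conjecture and implies the Minkowski form of the Kakeya conjecture. We have not determined the exact logarithmic factors. Our estimator may use exponentially many tests, and we do not know whether a fast algorithm attains the same rates.

## References

1. D. Belomestny, A. Goldenshluger, Density deconvolution under general assumptions on the distribution of measurement errors, *Ann. Stat.*, **49** (2021), 615–649.
2. J. Bourgain, Besicovitch type maximal operators and applications to Fourier analysis, *Geom. Funct. Anal.*, **1** (1991), 147–187.
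3. K. K. Cao, Data-driven wavelet estimations in the convolution structure density model, *AIMS Math.*, **9** (2024), 17076–17088.
4. L. Carleson, P. Sjölin, Oscillatory integrals and a multiplier problem for the disc, *Studia Math.*, **44** (1972), 287–299.
5. R. O. Davies, Some remarks on the Kakeya problem, *Proc. Cambridge Philos. Soc.*, **69** (1971), 417–421.
6. D. L. Donoho, I. M. Johnstone, G. Kerkyacharian, D. Picard, Density estimation by wavelet thresholding, *Ann. Stat.*, **24** (1996), 508–539.
7. C. Fefferman, The multiplier problem for the ball, *Ann. Math.*, **94** (1971), 330–336.
8. R. L. Frank, J. Sabin, Spectral cluster bounds for orthonormal systems and oscillatory integral operators in Schatten spaces, *Adv. Math.*, **317** (2017), 157–192.
9. P. Hall, A. Meister, A ridge-parameter approach to deconvolution, *Ann. Stat.*, **35** (2007), 1535–1558.
10. C. H. Hesse, Deconvolving a density from partially contaminated observations, *J. Multivariate Anal.*, **55** (1995), 246–260.
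11. L. Hörmander, *The analysis of linear partial differential operators I*, Springer, Berlin, 1983.
12. A. Juditsky, A. Nemirovski, On polyhedral estimation of signals via indirect observations, *Electron. J. Stat.*, **14** (2020), 458–502.
13. O. Lepski, T. Willer, Lower bounds in the convolution structure density model, *Bernoulli*, **23** (2017), 884–926.
14. O. Lepski, T. Willer, Oracle inequalities and adaptive estimation in the convolution structure density model, *Ann. Stat.*, **47** (2019), 233–287.
15. R. Li, Y. M. Liu, Wavelet optimal estimations for a density with some additive noises, *Appl. Comput. Harmon. Anal.*, **36** (2014), 416–433.
16. Y. M. Liu, C. Wu, Point-wise wavelet estimation in the convolution structure density model, *J. Fourier Anal. Appl.*, **26** (2020), 81.
17. P. Massart, *Concentration inequalities and model selection*, Springer, Berlin, 2007.
18. G. Pisier, Remarques sur un résultat non publié de B. Maurey, In: *Séminaire d'analyse fonctionnelle 1980–1981*, Exposé V, École Polytechnique, Palaiseau, 1981.
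19. C. D. Sogge, *Fourier integrals in classical analysis*, 2nd ed., Cambridge University Press, Cambridge, 2017.
20. E. M. Stein, G. Weiss, *Introduction to Fourier analysis on Euclidean spaces*, Princeton University Press, Princeton, 1971.
21. P. A. Tomas, A restriction theorem for the Fourier transform, *Bull. Amer. Math. Soc.*, **81** (1975), 477–478.
22. A. B. Tsybakov, *Introduction to nonparametric estimation*, Springer, New York, 2009.
23. H. Wang, J. Zahl, Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions, arXiv:2502.17655, 2025.
24. G. N. Watson, *A treatise on the theory of Bessel functions*, 2nd ed., Cambridge University Press, Cambridge, 1944.
25. M. Yuan, J. Chen, Deconvolving multidimensional density from partially contaminated observations, *J. Stat. Plan. Infer.*, **104** (2002), 147–160.
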